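# A Note on Seeding in Spectral Clustering: Tight Gap Thresholds for Greedy k-means++

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral clustering embeds a graph into $\mathbb R^k$ using the bottom $k$ eigenvectors of its normalized Laplacian, and then clusters the embedded points. Implementations commonly use Lloyd's algorithm for the second step. They seed it with k-means++ or with its greedy version, which keeps the best of $\ell$ sampled candidates in each step.

Kolev and Mehlhorn (ESA 2016) proved that another variant of Lloyd's algorithm succeeds when the gap $\Psi$ is large. Here $\Psi$ is the ratio of the $(k+1)$-th eigenvalue to the average conductance of an optimal partition. For that variant, a gap of order $k$ is enough.

We show that the usual seeding needs more, and we determine how much. For large $k$, the worst-case gap needed to recover every cluster approximately is of order $\ell k\log k$. The gap needed to recover all but a small constant fraction of the clusters is of order $\ell$. The lower bounds hold on connected regular graphs with clusters of comparable volume, after any number of Lloyd iterations. The upper bounds hold for arbitrary cluster volumes. For plain k-means++ and $2\le\Psi\le k$, the worst-case expected fraction of lost clusters is $\Theta(\log\Psi/\Psi)$.

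## 1 Introduction

Let $G=(V,E)$ be an undirected graph with positive degrees $d_u$. A set $S$ has volume $\mu(S)=\sum_{u\in S}d_u$ and conductance $\phi(S)=|E(S,\overline S)|/\mu(S)$. For $3\le k<|V|$, let $\widehat\rho(k)$ be the least value of $\max_i\phi(P_i)$ over all $k$-way partitions of $V$. Among the partitions attaining it, fix one, $P=(P_1,\dots,P_k)$, of least average conductance $\widehat\rho_{\rm avr}(k)$. We call its parts the *clusters* and write $\mu_i=\mu(P_i)$.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of the normalized Laplacian, with orthonormal eigenvectors $f_1,f_2,\dots$, and assume $\lambda_{k+1}>0$. Peng, Sun and Zanetti [12] and Kolev and Mehlhorn [7] use, respectively, the gaps
$$\Upsilon=\lambda_{k+1}/\widehat\rho(k)\qquad\text{and}\qquad\Psi=\lambda_{k+1}/\widehat\rho_{\rm avr}(k)\ge\Upsilon .$$

Spectral clustering applies $k$-means to the points $F(u)=d_u^{-1/2}(f_1(u),\dots,f_k(u))^T$ with weights $d_u$. We write $\mathrm{Cost}(A)$ for the weighted sum of squared distances to the centroids of a partition $A$, and $\Delta_j$ for the least cost of a $j$-way partition.

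Kolev and Mehlhorn showed that spectral clustering succeeds when $\Psi=\Omega(k^3)$. Mizutani weakened this assumption.

**▶ Theorem 1.1** ([10, Theorem 1(a)]). *Let $\Psi\ge300\alpha k$, and let $(A_1,\dots,A_k)$ be a partition of $V$ returned by an $\alpha$-approximate $k$-means algorithm. After renumbering, $\mu(A_i\triangle P_i)\le(200\alpha k/\Psi)\,\mu_i$ for all $i$.*

The efficient algorithm in [7] is the variant of Lloyd's method due to Ostrovsky et al. [11]. It requires $\Delta_k\le\varepsilon^2\Delta_{k-1}$ for a small constant $\varepsilon$. By Lemma 2.1 below, $\Psi\ge k/\varepsilon^2$ already implies this. We ask whether a gap of order $k$ also suffices for the following more common procedure.

**Algorithm $\mathrm{SC}_\ell$.**

1. Choose the first seed $v$ with probability $d_v/\mu(V)$.
2. For $t=1,\dots,k-1$, let $C_t$ be the current set of $t$ seeds. Give $v$ the *weight* $w_t(v)=d_v\min_{c\in C_t}\|F(v)-F(c)\|^2$, and put $W_t=\sum_v w_t(v)$. *Step $t$* draws $\ell$ independent *candidates* from the distribution $w_t/W_t$. The *gain* $\Gamma_t(v)$ is the decrease in total weight caused by adding $v$ to $C_t$. The earliest candidate of largest gain *wins* and becomes a seed.
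3. Assign every vertex to a nearest seed, perform any number of Lloyd iterations, and return the partition $A=(A_1,\dots,A_k)$. Assignment ties may be broken in any way that keeps coincident points together. An empty part keeps its center.

For $\ell=1$ the seeding is k-means++ [1]. Scikit-learn uses $\ell=\lfloor2+\ln k\rfloor$; see [6].

The error of cluster $P_i$ is $e_i=\min_j\mu(A_j\triangle P_i)/\mu_i$. We call $P_i$ *lost* if $e_i>1/4$.

### Our Results

For $\psi\ge1$, put
$$M(k,\psi)=\frac k\psi\,\ln\bigl(2+\min\{k,\psi\}\bigr).$$

**▶ Theorem 1.2 (Main Theorem).** *There are absolute constants $c,C>0$ such that the following hold for all $k\ge3$ and $\ell\ge1$.*

**(a) (Lower Bound)** *Let $\psi\ge1$ and $M=M(k,\psi)\ge C$. There is a connected regular simple graph with $\lambda_{k+1}\ge1/2$, $\Psi\ge\ell\psi$ and $\Upsilon\ge\ell$, whose cluster volumes differ by a factor of at most $4$, with the following property. With probability at least $1-e^{-cM}$, $\mathrm{SC}_\ell$ loses at least $cM$ clusters and returns at least $cM$ parts of conductance at least $0.99$. If $\ell=1$, the graph also has $\Upsilon\ge\psi$.*

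**(b) (Recovering Every Cluster)** *On every graph, with probability at least $1-C\ell k\ln k/\Psi$, the output can be renumbered so that for all $i$,*
$$\mu(A_i\triangle P_i)\le\frac{Ck}{\Psi}\,\mu_i\qquad\text{and}\qquad\phi(A_i)\le\phi(P_i)+\frac{Ck}{\Psi}.$$

**(c) (Recovering Most Clusters)** *For every $\delta>0$ there is $C_\delta$, depending only on $\delta$, such that $\mathrm{SC}_\ell$ loses at most $\delta k$ clusters in expectation whenever $\Psi\ge C_\delta\ell$. If $\ell=1$ and $\Psi\ge1$, the expected number of lost clusters is at most $C\cdot M(k,\Psi)$.*

As $k\to\infty$, we have $M\to\infty$ whenever $\psi=o(k\log k)$, and $M=\Omega(k)$ whenever $\psi=O(1)$. This gives the thresholds in Table 1.

**Table 1.** The gap required by $\mathrm{SC}_\ell$, for large $k$ and small fixed $\delta$. The earlier bounds insert the approximation ratios of [1, 6] into [10] for the first two rows, and into [8] for the last two. The result in [8] bounds misclassified volume, uses $\Upsilon$, and assumes almost balanced clusters. In [6] the first seed is also chosen greedily.

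| Goal | Previously sufficient | This paper |
|---|---|---|
| No cluster lost, $\ell=1$ | $O(k\log k)$ | $\Theta(k\log k)$ |
| No cluster lost, any $\ell$ | $O(\ell^3k\log^3k)$ | $\Theta(\ell k\log k)$ |
| At most a $\delta$-fraction lost, $\ell=1$ | $O(\log k)$ | $\Theta(1)$ |
| At most a $\delta$-fraction lost, any $\ell$ | $O(\ell^3\log^3k)$ | $\Theta(\ell)$ |

Thus a gap of order $k$ is insufficient for every $\ell$, and both thresholds grow linearly with the number of candidates. For $\ell=\lfloor2+\ln k\rfloor$ they are $k\log^2k$ and $\log k$. In particular, the constant-gap guarantee of Macgregor and Sun [8] for constant-factor $k$-means does not extend to this seeding. If $\psi=o(k)$, then $M/\ln k\to\infty$, so polynomially many (in $k$) independent restarts also fail.

These statements are asymptotic, and the constant $c$ that we obtain is very small. For $\ell\ge2$ we do not determine the order of the number of lost clusters between the two thresholds.

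**Earlier work.** On general point sets, k-means++ seeding has approximation ratio $\Theta(\log k)$ [1]; see also [3, 9, 13]. For greedy seeding, Bhattacharya et al. [2] proved a lower bound of $\Omega(\min\{\ell\log k,k\})$. Grunau et al. [6] proved an upper bound of $O(\ell^3\log^3k)$ and a nearly matching lower bound. Chen et al. [4] show that greedy seeding helps on certain well-separated inputs with exponentially decaying tails. Sinop [14] recovers all clusters under a constant gap of the $\Upsilon$ type, with a rounding other than $k$-means.

The lower bounds above concern the cost of the seeds. On the simplex instance of [2], for example, one Lloyd iteration repairs the damage. Part (a) needs both a spectral embedding and errors that Lloyd's algorithm cannot repair.

We borrow three ideas. A light point between two heavy points misleads the greedy rule [2, Figure 1]. Plain k-means++ can be run with exponential clocks [9]. Greedy seeding can be analyzed by counting the candidates drawn from a cluster, treating separately the steps with strong competitors [6].

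## 2 Highlights of the Technical Contribution

### 2.1 Spectral Embedding — Notation and Basic Facts

Give $\mathbb R^V$ the inner product $\langle f,g\rangle=\sum_ud_uf(u)g(u)$. The $k$ coordinate functions of $F$ are orthonormal. Let $\Pi$ be the orthogonal projection onto their span, and put $x_v=\Pi\mathbf 1_v/d_v$. Then
$$\langle x_u,x_v\rangle=x_v(u)=F(u)^TF(v).$$
So we may work with the points $x_v$ in place of $F(v)$. Put $\sigma_v=\|x_v\|^2$, so that $\sum_vd_v\sigma_v=k$. The first seed $c_1$ therefore satisfies
$$\mathbb E[\mu(V)\sigma_{c_1}]=k,\qquad W_1\le2k+2\mu(V)\sigma_{c_1}.\tag{1}$$

The ideal centers $z_i=\mathbf 1_{P_i}/\mu_i$ are orthogonal, with $\|z_i\|^2=1/\mu_i$. For $v\in P_i$ define
$$\xi_v=x_v-z_i,\qquad\varepsilon_v=\sqrt{\mu_i}\,\|\xi_v\|,\qquad\nu_v=d_v/\mu_i .$$
Finally, put $\eta_i=\sum_{v\in P_i}\nu_v\varepsilon_v^2$, $\eta=\sum_i\eta_i$ and $N=k/\Psi$.

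The next lemma collects standard computations; for item 1 compare [8, Lemma 4.1].

**▶ Lemma 2.1.**

1. $\mathrm{Cost}(P)\le N$ *and* $\eta\le2N$.
2. $\Delta_{k-1}\ge1$, *and* $\Delta_{k-r}\le N+r$ *for* $0\le r<k$.
3. *Every partition $A$ with at most $k$ parts satisfies $\sum_ie_i/(1+e_i)\le4(\mathrm{Cost}(A)+N)$. In particular, it loses at most $20(\mathrm{Cost}(A)+N)$ clusters.*

**Proof.** The centroid of a set $S$ is $\Pi\mathbf 1_S/\mu(S)$. Hence $\mathrm{Cost}(A)=k-\operatorname{tr}(\Pi\Pi_A)$, where $\Pi_A$ projects onto the functions that are constant on the parts of $A$. The Rayleigh quotient of $\mathbf 1_{P_i}$ is $\phi(P_i)$, so
$$\mathrm{Cost}(P)=\sum_i\|(I-\Pi)\mathbf 1_{P_i}\|^2/\mu_i\le\sum_i\phi(P_i)/\lambda_{k+1}=N.$$
Item 2 follows because $\operatorname{tr}(\Pi\Pi_A)$ is at most the number of parts, and merging two parts subtracts a rank-one projection from $\Pi_A$.

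For $v\in A_j$ let $z_v^A=\mathbf 1_{A_j}/\mu(A_j)$. If $A$ has at most $k$ parts, expanding the squares gives $\sum_vd_v\|x_v-z^A_v\|^2\le2\,\mathrm{Cost}(A)$. With $A=P$ this completes item 1. For $v\in P_i\cap A_j$,
$$\|z_v^A-z_i\|^2=\frac{\mu(A_j\triangle P_i)}{\mu(A_j)\,\mu_i}\ge\frac1{\mu_i}\cdot\frac{e_i}{1+e_i}.$$
Sum with weights $d_v$ and use $\|z^A_v-z_i\|^2\le2\|x_v-z_v^A\|^2+2\|\xi_v\|^2$ to obtain item 3. ◀

The upper bounds use only that $\Pi$ is a projection of rank $k$ and that $\mathrm{Cost}(P)=\|(I-\Pi_P)\Pi\|_F^2$ is $O(N)$. They therefore also hold for the power-method embedding of [7], provided its projection $\widetilde\Pi$ satisfies $\|\Pi-\widetilde\Pi\|_F^2\le N$.

### 2.2 Spectral Embedding — Gains

The clusters are nearly orthogonal. The gain of a vertex on other clusters is therefore governed mainly by its norm. To express this, put
$$r_t(u)=\min_{c\in C_t}\bigl(\sigma_c-2x_c(u)\bigr)=\frac{w_t(u)}{d_u}-\sigma_u,\qquad H_t^U(\sigma)=\sum_{u\in U}d_u\,(r_t(u)-\sigma)_+ .$$
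The gain of $v\in P_i$ on a set $U$ is
$$\Gamma_t^U(v)=\sum_{u\in U}d_u\bigl(r_t(u)-\sigma_v+2z_i(u)+2\xi_v(u)\bigr)_+ .\tag{2}$$
Weights, gains and $H_t^U$ are all nonincreasing in $t$.

Given $0<\gamma\le1/4$, call $v$ a *core vertex* if $\varepsilon_v\le\gamma$. A core vertex $v\in P_i$ has $(1-\gamma)^2\le\mu_i\sigma_v\le(1+\gamma)^2$, and
$$2|\xi_v(u)|\le\gamma\sigma_v+\frac{\xi_v(u)^2}{\gamma\sigma_v},\qquad\sum_ud_u\frac{\xi_v(u)^2}{\gamma\sigma_v}\le2\gamma.\tag{3}$$
Substituting into (2) gives
$$H_t^U((1+\gamma)\sigma_v)-2\gamma\ \le\ \Gamma_t^U(v)\ \le\ H_t^U((1-\gamma)\sigma_v)+2\gamma+\frac{2\mu(U\cap P_i)}{\mu_i}.\tag{4}$$

Section 3 exploits the preference of the greedy rule for small norms. Sections 4 and 5 show that vertices of unusually small norm are used up quickly, which limits the harm this preference can do.

## 3 The Proof of Part (a) of Theorem 1.2

### 3.1 The Graph

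Fix an integer $1\le g\le k/5$ and a rational $0<\omega\le1/100$. Put $\theta=\omega/(1-\omega)$ and $\tau=g\omega/k$, so that $\theta+\tau\le1/50$. The vertices are divided into *cells* $X$ with masses $m_X$:

- $g+1$ *sinks* of mass $3$;
- $k-3g-1$ *fillers* of mass $3/2$;
- $g$ *gadgets*, each made of two *ends* $E^+,E^-$ of mass $1-\omega$ and a *bridge* $B$ of mass $2\omega$.

The $k$ cells other than bridges are called *blocks*.

Define a stochastic matrix $Q_0$ on the cells. On sinks and fillers, $Q_0(X,X)=1$. In each gadget,
$$Q_0(E^\pm,E^\pm)=1-\theta,\qquad Q_0(E^\pm,B)=\theta,\qquad Q_0(B,E^\pm)=1/2.$$
Let $Q(X,Y)=(1-\tau)Q_0(X,Y)+\tau m_Y/\sum_Zm_Z$. Then $m_XQ(X,Y)$ is symmetric.

Choose $d\ge400$ so that $dQ$ is integral. Give cell $X$ exactly $m_Xn_0$ vertices, where $n_0$ is large and makes these numbers even integers. Join every vertex of $X$ to $dQ(X,Y)$ vertices of $Y$, using biregular graphs between cells and regular graphs inside cells. Inside each block, take a graph whose nontrivial adjacency eigenvalues have absolute value at most $2\sqrt d\le d/10$. Such graphs exist for all large even orders by Friedman's theorem [5].

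The resulting graph is simple, connected and $d$-regular. A block vertex has at most $(\theta+\tau)d\le d/50$ neighbors outside its block. A bridge vertex has at most $\tau d$ neighbors in bridges.

**▶ Lemma 3.1.** *We have $\lambda_{k+1}\ge1/2$. The range of $\Pi$ is spanned by the indicators of the sinks, fillers and gadgets, together with the functions $\mathbf 1_{E^+}-\mathbf 1_{E^-}$.*

**Proof.** On functions constant on cells, the random walk matrix acts as $Q$. On a gadget, $Q_0$ has eigenvalues $1$, $1-\theta$ and $-\theta$. Passing to $Q$ multiplies the eigenvalues orthogonal to the constant function by $1-\tau$. So the $k$ listed functions span an invariant subspace with eigenvalues at least $0.98$, and the other $g$ eigenvalues of $Q$ are negative.

On functions of mean zero on every cell, edges inside blocks contribute at most $1/10$ to the operator norm. Edges between blocks and bridges contribute at most $1/\sqrt{50}$, and all other edges at most $1/50$. The sum is below $1/2$. ◀

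**▶ Lemma 3.2.** *We have $\widehat\rho(k)\le4\omega$, $\Upsilon\ge1/(8\omega)$ and $\Psi\ge k/(12g\omega)$. The cluster volumes differ by a factor of at most $4$.*

**Proof.** Adding each bridge to one of its ends gives $\widehat\rho(k)\le3\theta+\tau\le4\omega\le0.04$.

A subset $S$ of at most half of a block has at least $(0.98-0.1)\mu(S)/2=0.44\mu(S)$ edges to the rest of that block. Now let $S$ contain at most half of every block, with block vertices $S'$ and bridge vertices $S''$. Its boundary has at least $0.44\mu(S')+0.98\mu(S'')-0.02\mu(S')$ edges, so $\phi(S)\ge0.42$. Thus each $P_i$ contains more than half of some block $X_i$. By counting, this block is unique.

Let $P_i'$ consist of $X_i$ and the bridge vertices of $P_i$, and put $s_i=\mu(P_i\triangle P_i')$. Passing to $P_i'$ removes at least $0.44s_i$ boundary edges, creates at most $0.02s_i$, and lowers the volume by at most $s_i$. Hence $\phi(P_i')\le\phi(P_i)$, with strict inequality if $s_i>0$. The choice of $P$ forces $s_i=0$ for all $i$. Consequently
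$$k\widehat\rho_{\rm avr}(k)\le\sum_i\phi(X_i)+\frac{2g\omega}{1-\omega}\le k\tau+4g\theta\le6g\omega .$$
Finally, $0.98\mu(P_i\setminus X_i)-0.02\mu(X_i)\le0.04\mu(P_i)$ gives $\mu(P_i)\le1.1\mu(X_i)$. ◀

Measure volume in units of $dn_0$ and rescale $F$ accordingly; this changes no weight or gain. By Lemma 3.1, every cell is mapped to one point. The sinks, fillers and gadgets occupy mutually orthogonal subspaces. Sinks, fillers and bridges have squared norms $1/3$, $2/3$ and $1/2$. The ends of a gadget lie at $x_B\pm y$, where $y\perp x_B$ and $\|y\|^2=a:=1/(2-2\omega)$.

All inner products are nonnegative, except that opposite ends have inner product $-\theta/2$. At all times,
$$\text{an unseeded block has weight in }[1/2,5],\quad\text{an unseeded bridge has weight in }[\omega,4\omega].\tag{5}$$
The seeds occupy distinct cells, so exactly $g$ cells are unseeded at the end. Call a gadget *full* if all three of its cells are seeded.

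**▶ Lemma 3.3.** *The bridge of every full gadget is a part of the output, of conductance at least $0.99$. There are at least as many lost clusters as full gadgets.*

**Proof.** Some center always has squared norm at most $1/3$. Initially this holds because one of the $g+1$ sinks is seeded. Later, a part $S$ containing a sink has mass at least $3$, and its centroid has squared norm at most $1/\mu(S)$.

So every point $x$ is within squared distance $\|x\|^2+1/3+\theta$ of some center. If $x$ lies outside a full gadget, its squared distance to each of that gadget's three centers is at least $\|x\|^2+1/2$. By induction, these centers receive only their own cells and never move.

A bridge has conductance at least $1-\tau$. A part within error $1/4$ of a cluster has conductance at most $0.29/0.75$, and no part is that close to two clusters. The last claim follows. ◀

It remains to produce $\Omega(M)$ full gadgets. Put $\Lambda=\ln(2+\min\{k,\psi\})$. Since $\psi\ge e^\Lambda/3$ and $\Lambda\le e^{\Lambda/2}$,
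$$M\le3ke^{-\Lambda/2}.\tag{6}$$
In this section, "with high probability" means with probability $1-e^{-\Omega(M)}$. All such statements follow from Chernoff bounds and stochastic domination.

### 3.2 One Candidate

Take $g=\lfloor k/5\rfloor$ and $\omega\in[1/(200\psi),1/(100\psi)]$. Then $\Psi\ge\Upsilon\ge\psi$.

After the first seed, give each cell an independent exponential threshold of mean $1$. Seed a cell when the time integral of its weight reaches its threshold. By memorylessness, the first $k$ seeds have the law of k-means++. At time $T=\Lambda/10$, (5) and (6) give the following.

- The number of unseeded blocks dominates $\mathrm{Bin}(k-1,e^{-5T})$, which has mean at least $M/4$.
- The number of seeded bridges, apart from the first seed, is dominated by $\mathrm{Bin}(g,4\omega T)$, which has mean at most $M/1000$.
- The number of full gadgets dominates $\mathrm{Bin}\bigl(g,(1-e^{-T/2})^2(1-e^{-\omega T})\bigr)$, which has mean $\Omega(M)$.

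So with high probability, fewer than $k$ cells are seeded at time $T$ and $\Omega(M)$ gadgets are already full. Lemma 3.3 proves part (a) for $\ell=1$.

### 3.3 Two or More Candidates

Call a gadget *empty* if it contains no seed.

**▶ Lemma 3.4.** *An unseeded filler has larger gain than every end. The bridge of an empty gadget has larger gain than every filler and every end.*

**Proof.** Fix a seed of least squared norm $\sigma$, so $1/3\le\sigma\le1/2+a<7/6$. Every point $x$ is within squared distance $\|x\|^2+\sigma$ of this seed. The only possible exception is an end opposite to it, where the excess weight is $(1-\omega)\theta=\omega$.

Ends have the largest norm. So an end gains at most $\omega$ outside its gadget and nothing on the opposite end. It gains at most $4\omega$ on its bridge and at most $1+\sigma+\omega$ on itself. The total is less than $1+3\sigma/2$, which an unseeded filler gains on itself.

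The bridge of an empty gadget gains $1+2\sigma$ on that gadget. It gains $\frac32(\sigma-\frac12)_+$ on an unseeded filler, while the filler gains only $2(\sigma-\frac23)_+\le\frac32(\sigma-\frac12)_+$ on the gadget. Every other point is closer to the bridge than to the filler. ◀

Let $K=10^6$, and let $\kappa>0$ be a sufficiently small absolute constant. Take $g=\lfloor\kappa M\rfloor$, and choose $\omega$ with
$$\tfrac12\omega_0\le\omega\le\omega_0,\qquad\omega_0=\frac1\ell\min\Bigl\{\frac1{100},\frac1{12\kappa\Lambda}\Bigr\}.$$
Lemma 3.2 gives $\Psi\ge\ell\psi$ and $\Upsilon\ge\ell$. By (6), $\ln\frac k{Kg}\ge\frac\Lambda2+\ln\frac1{3K\kappa}$. For small $\kappa$ it follows that
$$\ell\omega\ln\frac{k}{Kg}\ge144.\tag{7}$$

**The first phase.** Consider the steps with $j:=k-t\ge Kg$. In such a step, the fillers have total weight at least $j-3g-1\ge j/2$. The other cells have total weight at most $21g$, and $W_t\le5(j+g)\le6j$.

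An end can win only if no candidate is a filler. This has probability at most $(42g/j)^2$, and these bounds sum to less than $g/40$. So with high probability, at most $g/10$ ends are seeded by the end of the phase.

While at least $g/2$ gadgets are empty, a step draws the bridge of an empty gadget with probability at least
$$1-e^{-\ell g\omega/(12j)}\ge\frac{\ell g\omega}{24j}.$$
By (7), these bounds sum to at least $6g$. By Lemma 3.4, each such step seeds a sink or a bridge, so there are at most $2g+1$ such steps. Hence, with high probability, fewer than $g/2$ gadgets are empty at the end of the phase.

At that point, $s\ge2g/5$ gadgets have a seeded bridge and two unseeded ends.

**The second phase.** Condition on this state. Each of these $2s$ ends has weight $1/2$ and gain $1/2$ until it is seeded. Seeding it changes the weight and gain of no other cell. The rest of the process is therefore invariant under all permutations of these ends. Given its size, the subset that is finally seeded is uniformly random.

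Equivalently, fix this subset and pair the $2s$ ends at random. Expose the pairs one by one, always starting from an end whose status (seeded or unseeded) is shared by at least half of the remaining ends. Except for the last pair, its partner has the same status with probability at least $1/3$. So with high probability, at least $s/4$ gadgets are full or have two unseeded cells.

There are $g$ gadgets and only $g$ unseeded cells. Full gadgets are therefore at least as numerous as gadgets with two or more unseeded cells. This gives at least $s/8\ge g/20$ full gadgets, and Lemma 3.3 completes the proof of part (a). ◀

## 4 A Gap of Order $\ell k\log k$ Recovers Every Cluster

This section proves part (b). Put $L=\ell\ln k$, and fix a sufficiently small absolute constant $\gamma$. The notation $O(\cdot)$ hides constants independent of $\gamma$, while $\lesssim$ may hide a dependence on $\gamma$. We may assume $2NL\le\gamma^4$, since otherwise the claim is vacuous. The non-core vertices of each cluster then have $\nu$-mass at most $\gamma^2$.

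Time $t$ is *clean* if the seeds lie in distinct clusters and
$$R_t:=\sum_{c\in C_t}\varepsilon_c^2\le\gamma^2.$$
Once lost, cleanness is never regained. We will show that time $k$ fails to be clean with probability $\lesssim\eta L$.

### 4.1 Clean Times

Fix a clean time $t<k$ and put $j=k-t$. A cluster is *covered* if it contains a seed, and *open* otherwise. Let $U_t$ be the union of the open clusters, and write $H_t=H_t^{U_t}$. Let $m_t$ be the largest volume of a covered cluster, and put $b_i=1+\mu_i/m_t$.

The covered clusters have total weight at most $2\eta+2R_t\le4\gamma^2$. For $v$ in an open cluster $P_i$, the triangle inequality gives
$$w_t(v)\le3\nu_v(b_i+\varepsilon_v^2),\qquad\text{and}\quad w_t(v)=(1\pm O(\gamma))\nu_vb_i\ \text{ if $v$ is core}.\tag{8}$$
Hence
$$w_t(P_i)=(1\pm O(\gamma))b_i,\qquad W_t=(1\pm O(\gamma))\bigl(j+\mu(U_t)/m_t\bigr)\ge j/2,\tag{9}$$
$$\sum_{v\in P_i}w_t(v)\min\{\varepsilon_v^2,\gamma^2\}\le6b_i\eta_i.\tag{10}$$

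Call a cluster *large* if $\mu_i\ge0.9m_t$. Call a vertex $v$ of an open cluster $P_i$

- *sharp* if $\varepsilon_v^2\le\gamma^2\mu_i/\mu(U_t)$;
- *noisy* if it is not core, or if $P_i$ is large and $v$ is not sharp;
- *attractive* if it is core and $\Gamma_t(v)\ge2.5$.

By Cauchy–Schwarz, a sharp vertex satisfies $\sum_{u\in U_t}d_u|\xi_v(u)|\le\gamma$.

In a large open cluster, $b_i/W_t=O(\mu_i/\mu(U_t))$, and the non-sharp vertices have $\nu$-mass at most $\eta_i\mu(U_t)/(\gamma^2\mu_i)$. Together with (10), this gives
$$\Pr[\text{a given candidate is a noisy vertex of }P_i]=O(\eta_i/\gamma^2).\tag{11}$$
In particular, a clean step has a noisy candidate with probability at most $1/1000$.

**▶ Lemma 4.1.** *Let $t<k$ be clean and let $v\in P_i$ be core.*

1. *If $P_i$ is open, then $v$ gains at least $0.99b_i$ on $P_i$.*
2. *If $P_i$ is not large, then $H_t(\sigma_v)\le2\gamma$. Moreover, $\Gamma_t(v)\le2.01$ if $P_i$ is open, and $\Gamma_t(v)\le0.01$ if it is covered.*
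3. *If $P_i$ is open and large and $v$ is sharp, then $1.89\le\Gamma_t(v)-H_t(\sigma_v)\le2.01$.*
4. *If $v$ is sharp and wins step $t$, then $H_{t+1}(\sigma)\le(H_t(\sigma)-H_t(\sigma_v))_++2\gamma$ for all $\sigma$.*

**Proof.** (1) After adding $v$, the weight of $P_i$ is at most $4\gamma^2$. Now use (9).

(2) The seed $c$ in a cluster of volume $m_t$ has gain zero, so $H_t((1+\gamma)\sigma_c)\le2\gamma$ by (4). Since $(1-\gamma)\sigma_v\ge(1+\gamma)\sigma_c$, the claims follow from (4) and the bound on the covered weight.

(3) Restricting (2) to $U_t$ and dropping $\xi_v$ changes the gain by $O(\gamma)$. The term $2z_i$ adds at most $2$ to $H_t(\sigma_v)$. For core $u\in P_i$, (8) gives $\mu_i(r_t(u)-\sigma_v)\ge-0.1-O(\gamma)$. So this term adds at least $1.9-O(\gamma)$.

(4) For $u\in U_{t+1}$ we have $r_{t+1}(u)\le\min\{r_t(u),\sigma_v\}+2|\xi_v(u)|$. The quantity $(\min\{r,\sigma_v\}-\sigma)_+$ equals $(r-\sigma)_+-(r-\sigma_v)_+$ if $\sigma\le\sigma_v$, and is zero otherwise. Sum over $u$ with weights $d_u$. ◀

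### 4.2 Attractive Candidates Are Accepted Quickly

Let $Y_t$ be the set of core vertices of open clusters with $\mu_i>10m_t$, and let
$$Z_t=\{v\in U_t:H_t(\sigma_v)>1/4\}.$$
Both sets shrink with time. By (8) and (9), $W_t\le12j+2w_t(Y_t)$. By Lemma 4.1, every attractive vertex is noisy or lies in $Z_t$.

**▶ Lemma 4.2.** *Suppose time $t+1$ is clean and $y\in P_i$ is a candidate of step $t$.*

1. *If $y\in Y_t$, then $Y_{t+1}$ meets only clusters of volume greater than $\mu_i$.*
2. *If $y\in Z_t$ and no candidate is noisy, then every $v\in Z_{t+1}$ has $\sigma_v<\sigma_y$.*

**Proof.** Let $c$ be the winner.

(1) It suffices to show $m_{t+1}\ge\mu_i/10$. Otherwise $(1-\gamma)\sigma_c\ge9/\mu_i$, while $(1+\gamma)\sigma_y\le2/\mu_i$. Every core $u\in P_i$ has $r_t(u)\ge9/\mu_i$, so $H_t(2/\mu_i)\ge H_t(9/\mu_i)+6$. Then (4) gives $\Gamma_t(y)>\Gamma_t(c)$, a contradiction.

(2) By Lemma 4.1(2), $P_i$ is large, so $y$ is sharp. Thus $\Gamma_t(c)\ge H_t(\sigma_y)+1.89>2.01$. It follows that $c$ is also a sharp vertex of a large cluster, and $H_t(\sigma_c)\ge H_t(\sigma_y)-0.12$. Lemma 4.1(4) gives $H_{t+1}(\sigma_y)<1/4$. ◀

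Call a clean time $t<k$ *crowded* if $w_t(Z_t)\ge W_t/(4\ell)$.

**▶ Lemma 4.3.** *The expected number of crowded times is $O(1)$.*

**Proof.** Condition on the first seed and fix $t$. Put $j=k-t$, $h=\lfloor(t-1)/2\rfloor$ and $h'=\min\{h,j\}$.

Consider a clean step $s\le h$ with $w_s(Y_s)\ge j$. Order $Y_s$ by decreasing cluster volume, and take the shortest prefix of weight at least $j$. A candidate falls in this prefix with probability at least $j/W_1$. By Lemma 4.2, either cleanness is then lost or $w_{s+1}(Y_{s+1})<j$. So the probability that time $h+1$ is clean and $w_{h+1}(Y_{h+1})\ge j$ is at most $e^{-hj/W_1}$.

Next consider a clean step $s\in[t-h',t-1]$, and note that $s\ge h+1$. Suppose $w_s(Y_s)<j$ and $w_s(Z_s)\ge j/(8\ell)$. Then $W_s\le26j$. Order $Z_s$ by increasing norm, and take the shortest prefix of weight at least $j/(8\ell)$. With probability at least $1-e^{-1/208}-1/1000\ge1/300$, some candidate lies in this prefix and none is noisy. Then cleanness is lost or $w_{s+1}(Z_{s+1})<j/(8\ell)$. In both cases $t$ is not crowded.

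Thus $t$ is crowded with probability at most $e^{-hj/W_1}+e^{-h'/300}$. For $t\ge3$ we have $hj\ge k\min\{t,k-t\}/8$. The sum over $t$ is therefore $O(1+W_1/k)$, and (1) finishes the proof. ◀

Let $q_t(i)$ be the probability that a given candidate of step $t$ is an attractive vertex of $P_i$. Set $q_t(i)=0$ unless $t$ is clean and $P_i$ is open. Put $\pi_t(i)=\min\{1,\ell q_t(i)\}$.

**▶ Lemma 4.4.** *For every $i$, summing over the clean steps at which $P_i$ is open,*
$$\mathbb E\sum_t\pi_t(i)=O(1)\qquad\text{and}\qquad\mathbb E\sum_t b_i/W_t=O(\ln k).$$
*For $\ell=1$, the second expectation is $O(1)$.*

**Proof.** At an uncrowded time, a candidate is attractive with probability at most $1/(2\ell)$. So with probability at least $\pi_t(i)/4$, there is an attractive candidate in $P_i$ and none outside $P_i$. The winner then covers $P_i$ or destroys cleanness. This happens at most once, so uncrowded times contribute at most $4$ to the first expectation. Crowded times contribute $O(1)$ by Lemma 4.3.

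If $b_i\le3$, then $b_i/W_t\le6/j$. Otherwise all core vertices of $P_i$ are attractive, and $b_i/W_t\le2q_t(i)$. This proves the second bound. For $\ell=1$, step $t$ covers $P_i$ with probability at least $b_i/(2W_t)$, which proves the last claim. ◀

### 4.3 Second Seeds in a Cluster

Let $s$ be clean, and let $c$ be a vertex of an open cluster $P_i$ whose addition keeps the seeds clean. Define
$$D_s(c)=\{v\in P_i:\ \varepsilon_v\le\varepsilon_c,\ \text{and $v$ has gain at least $0.99$ relative to }C_s\cup\{c\}\}.$$
Step $s$ is *regretted* if such a vertex $c$ wins it and a later clean step draws a candidate from $D_s(c)$.

**▶ Lemma 4.5.** *The probability that some step is regretted is $\lesssim\eta L$.*

**Proof.** Write $D=D_s(c)$ and assume $D\ne\emptyset$. We first record two properties of $D$, taking $C_{s+1}=C_s\cup\{c\}$.

First, $P_i$ is large and every $v\in D$ is attractive at time $s$. Indeed, $P_i$ is large at time $s+1$ by Lemma 4.1(2), and hence at time $s$. At time $s$, the vertex $v$ gains at least $0.98$ on $U_{s+1}$ and at least $0.99\cdot1.9$ on $P_i$.

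Second, if $c$ is sharp, then $\Gamma_s(v)>\Gamma_s(c)$ for every $v\in D$. In this case $v$ is sharp too, and (2) and Lemma 4.1(4) give
$$0.98\le H_{s+1}(\sigma_v)+2\gamma\le(H_s(\sigma_v)-H_s(\sigma_c))_++4\gamma .$$
Now apply Lemma 4.1(3).

After $c$ wins, $D$ has weight at most $4\varepsilon_c^2\nu(D)$. By (9), step $s$ is then regretted with probability $\lesssim\min\{1,L\varepsilon_c^2\nu(D)\}$. We claim that, given $C_s$,
$$\sum_{c\in P_i}\Pr[c\text{ wins}]\cdot\min\{1,L\varepsilon_c^2\nu(D_s(c))\}\ \lesssim\ L\eta_i\,\pi_s(i).\tag{12}$$
Put $p=b_i/W_s$. A given candidate equals a core vertex $v\in P_i$ with probability $\Theta(p\nu_v)$.

Suppose $\ell q_s(i)\le1$. Then $\Pr[c\text{ wins}]=O(\ell p\nu_c)$, and the first property gives $\nu(D)=O(q_s(i)/p)$. This yields (12).

Suppose $\ell q_s(i)>1$, so $\pi_s(i)=1$. The non-sharp $c$ with $D\ne\emptyset$ are noisy, and by (11) they contribute $\lesssim\ell\eta_i$. A sharp $c$ wins only if no candidate lies in $D$. With $p_D=w_s(D)/W_s=\Theta(p\nu(D))$,
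$$\Pr[c\text{ wins}]\cdot\nu(D)=O\bigl(\nu_c\,\ell p_D(1-p_D)^{\ell-1}\bigr)=O(\nu_c).$$
This again yields (12). Sum (12) over $s$ and $i$, and use Lemma 4.4. ◀

### 4.4 Proof of Part (b) of Theorem 1.2

Let $S$ be the sum of $\min\{\varepsilon_c^2,\gamma^2\}$ over the first seed and all winners of clean steps that lie in open clusters. We have $\mathbb E\,\varepsilon_{c_1}^2\le\eta$. By (10) and Lemma 4.4, $\mathbb ES\lesssim\eta L$, and $\mathbb ES\lesssim\eta$ if $\ell=1$.

If cleanness is first lost through a seed in a new cluster, then $S\ge\gamma^2$. This has probability $\lesssim\eta L$.

Otherwise, the winner of some clean step lies in a covered cluster. One of the following then occurs at that step.

1. *Some candidate is a non-core vertex of an open cluster.* By (10) and Lemma 4.4, this has total probability $\lesssim\eta L$.

2. *All candidates lie in covered clusters.* The probability at step $t$ is at most $(4(\eta+R_t)/j)^\ell$, where $R_t\le S$ and $4(\eta+R_t)\le1$. The total is $O(\eta+\mathbb ES)$ for $\ell\ge2$, and $O((\eta+\mathbb ES)\ln k)$ for $\ell=1$. Both are $\lesssim\eta L$.

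3. *The winner $v$ has $\varepsilon_v\ge\varepsilon_c$, where $c$ is the seed of its cluster.* Such vertices have total weight at most $4\eta$, so the total probability is $\lesssim\eta L$.

4. *The winner $v$ has $\varepsilon_v<\varepsilon_c$ and beats a core vertex of an open cluster.* Its gain is then at least $0.99$. If $c\ne c_1$, the step that chose $c$ is regretted, and Lemma 4.5 applies. For $c=c_1$, such vertices have weight at most $4\varepsilon_{c_1}^2$, so the total probability is $\lesssim L\,\mathbb E\,\varepsilon_{c_1}^2\le\eta L$.

Hence time $k$ is clean except with probability $\lesssim\eta L\le2\ell k\ln k/\Psi$.

Assume that time $k$ is clean, and let $u\in P_i$ be assigned to the seed of $P_{i'}$ with $i'\ne i$. Put $D=\|z_i-z_{i'}\|$. Both seeds lie within $\gamma D$ of their ideal centers. Therefore $\|x_u-z_{i'}\|\le\|\xi_u\|+2\gamma D$ and $D\le2\|\xi_u\|+2\gamma D$, which gives $\|x_u-z_{i'}\|\le2\|\xi_u\|$.

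The initial partition thus has cost at most $4\eta\le8N$, and Lloyd iterations do not increase the cost. Lemma 2.1 gives $e_i\le72N<1/4$ for all $i$. So the parts closest to the clusters are distinct, and after renumbering
$$\phi(A_i)\le\frac{\phi(P_i)+e_i}{1-e_i}\le\phi(P_i)+O(N).\qquad◀$$

## 5 A Gap of Order $\ell$ Recovers Most Clusters

This section proves part (c).

### 5.1 One Candidate

We use two known bounds for k-means++. Arthur and Vassilvitskii [1] prove $\mathbb EW_k\le8(\ln k+2)\Delta_k$. For $1\le r<k$, the bicriteria theorem of Makarychev, Reddy and Shan [9] implies
$$\mathbb EW_k\le5\bigl(3+\ln(2k/r)\bigr)\Delta_{k-r}.$$

If $N\le1$, use the first bound. If $1<N\le k/2$, use the second with $r=\lceil N\rceil$, together with Lemma 2.1(2). In both cases $\mathbb EW_k=O(M(k,\Psi))$, and Lemma 2.1(3) bounds the number of lost clusters. If $N>k/2$, the claim is trivial.

### 5.2 Any Number of Candidates

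Let $\delta<1/10$ and $\psi=\Psi/\ell$. We show that
$$\Pr[W_k\ge\delta k]\le3\delta\tag{13}$$
when $k$ and $\psi$ are sufficiently large in terms of $\delta$. By Lemma 2.1(3), the expected number of lost clusters is then at most $20(\delta k+N)+3\delta k=O(\delta k)$. Bounded $k$ is covered by part (b). Rescaling $\delta$ then gives part (c).

Choose $\beta$, $\alpha$ and $\gamma$ in this order, each sufficiently small in terms of $\delta$ and its predecessors. Let $K_i$ be the set of core vertices of $P_i$ for this $\gamma$. By (1), with probability at least $1-\delta$,
$$\mu(V)\sigma_{c_1}\le k/\delta\qquad\text{and}\qquad W_1\le4k/\delta.$$
Condition on such a first seed.

Let $\varrho_t$ be the least norm of a seed. Put $O_t=\{v:\|x_v\|\le\varrho_t/10\}$ if $\mu(V)\varrho_t^2\ge1$, and $O_t=\emptyset$ otherwise. Call a vertex *stray* if it is neither core nor in $O_t$. The triangle inequality gives three facts.

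- Every vertex of $O_t$ has gain at least $w_t(O_t)/2$.
- Every vertex of $K_i$ has gain at least $w_t(K_i)-4\gamma^2$. If $K_i$ contains a seed, then $w_t(K_i)\le4\gamma^2$.
- A stray $v\in P_i$ is within distance $11\|x_v\|+\mu_i^{-1/2}\le12(1+\varepsilon_v)/\sqrt{\mu_i}$ of a seed. So the stray vertices have total weight $O(\eta/\gamma^2)$.

Step $t$ is *active* if $W_t\ge\delta k$. An active step is *wasted* unless its winner is the first seed in some $K_i$. Let $X$ be the number of wasted steps.

**▶ Lemma 5.1.** $\mathbb EX\le\delta\beta k$.

**Proof.** Put $t_0=\lceil\alpha k\rceil$ and $Z=\{v:\Gamma_{t_0}(v)\ge\sqrt k\}$. We count five kinds of active steps.

*(i) Some candidate is stray.* The expected number of such steps is $O(\ell\eta/(\gamma^2\delta))=O(k/(\psi\gamma^2\delta))$.

*(ii) The winner lies in $O_t$.* Each such step divides $\varrho_t$ by at least $10$, so there are $O(\ln(k/\delta))$ of them.

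*(iii) The first candidate is not stray and has gain below $\alpha$.* It then lies in one of the sets $K_1,\dots,K_k,O_t$ that has weight below $2\alpha$. The expected number of such steps is $O(\alpha k/\delta)$.

*(iv) Either $t<t_0$, or some candidate lies in $Z$.* At most $W_1/\sqrt k$ steps draw a candidate of current gain at least $\sqrt k$. Put $\zeta=\min\{1,\ell w_{t_0}(Z)/W_1\}$. Weights and gains only decrease. So along every run, each step $t\le t_0$ has conditional probability at least $\zeta/2$ of drawing such a candidate. Hence $\mathbb E\zeta\le8\sqrt k/(\delta t_0)$.

An active step $t\ge t_0$ draws from $Z$ with probability at most $4\zeta/\delta^2$. The expected number of steps of this kind is therefore at most $\alpha k+O(\sqrt k/(\alpha\delta^3))$.

*(v) All other wasted steps.* Here $t\ge t_0$, and the winner $v\notin Z$ has gain at least $\alpha$. It lies in a set $K_i$ that already contains a seed $c$.

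Write $H_t=H_t^V$. Let $\sigma^*$ be the least $\sigma\ge0$ with $H_{t_0}(\sigma)\le2\sqrt k$, and put $\sigma^\circ=(1-2\gamma)\sigma^*$. Since $v\notin Z$, (4) gives $(1+\gamma)\sigma_v\ge\sigma^*$, and hence $(1-\gamma)\sigma_v\ge\sigma^\circ$.

The gain of $v$ on $P_i$ is at most
$$\mu_i|\sigma_c-\sigma_v|+2\sum_{u\in P_i}d_u|\xi_v(u)-\xi_c(u)|\le8\gamma.$$
For $u\notin P_i$, (3) gives $\sigma_v-2x_v(u)\ge\sigma^\circ-\xi_v(u)^2/(\gamma\sigma_v)$. So all but $2\gamma$ of the remaining gain comes from decreases of $r_t(u)$ above the level $\sigma^\circ$. Thus
$$H_t(\sigma^\circ)-H_{t+1}(\sigma^\circ)\ge\alpha-10\gamma\ge\alpha/2 .$$

On the other hand,
$$H_1(2\sigma_{c_1})=\sum_ud_u(-\sigma_{c_1}-2x_{c_1}(u))_+\le\sum_ud_u\frac{x_{c_1}(u)^2}{\sigma_{c_1}}=1,$$
and the left side is zero if $\sigma_{c_1}=0$. So $\sigma^*\le2\sigma_{c_1}$, and
$$H_{t_0}(\sigma^\circ)\le2\sqrt k+2\gamma\sigma^*\mu(V)\le2\sqrt k+4\gamma k/\delta .$$
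There are therefore at most $(4\sqrt k+8\gamma k/\delta)/\alpha$ steps of this kind.

Adding the five bounds gives
$$\frac{\mathbb EX}k=O\Bigl(\frac\alpha\delta+\frac\gamma{\alpha\delta}+\frac1{\psi\gamma^2\delta}\Bigr)+o(1),$$
where the last term tends to zero as $k\to\infty$, uniformly in $\ell$. By the choice of constants, this is at most $\delta\beta$. ◀

**Proof of (13).** Let $n_t$ be the number of sets $K_i$ without a seed. In an active step, the stray vertices and the seeded sets $K_i$ together weigh at most $W_t/2$. All other vertices lie in $O_t$ or in an unseeded $K_i$.

So with probability at least $1/4$, the first candidate lies in one of these $n_t+1$ sets that has weight at least $W_t/(4(n_t+1))$. This weight is at least $\delta/8\ge8\gamma^2$, so the candidate gains at least half of it. Hence
$$\mathbb E[W_{t+1}\mid C_t]\le W_t\Bigl(1-\frac1{32(n_t+1)}\Bigr).$$
It follows that $W_t\exp\bigl(\sum_{s<t}\frac1{32(n_s+1)}\bigr)$, stopped at the first inactive time, is a supermartingale.

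Suppose that $W_k\ge\delta k$ and $X\le\beta k$. Then all steps are active, and $n_s\le k-s+1+\beta k$. For large $k$, the supermartingale ends at a value of at least $\delta k(2\beta)^{-1/32}$. By Markov's inequality, this has probability at most $4\delta^{-2}(2\beta)^{1/32}\le\delta$.

Lemma 5.1 gives $\Pr[X>\beta k]\le\delta$, and the condition on the first seed fails with probability at most $\delta$. This proves (13) and completes the proof of Theorem 1.2. ◀
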